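# Optimal Learner-Agnostic Prefiltering: Deleting Twice the Contamination Rate Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A data provider who deletes points from a contaminated sample would like the remainder to serve many downstream learners. For scalar mean estimation with Huber learners, Minchev, Dimitrov and Konstantinov bounded the worst-case risk of this task by a statistical term plus the largest squared Huber parameter. We determine how many deletions are needed to remove the second term. Under their assumptions, we give an efficient prefilter that keeps their guarantee and adds a learner-free bound for all M-estimators with an even convex loss. For Gaussian data in any dimension, we find the minimax risk for every deletion budget and every set of Huber learners. At contamination rate $\epsilon$, deleting $2\epsilon n$ of the $n$ points makes all these learners minimax optimal at once, including the sample mean. The factor 2 cannot be lowered.

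## 1 Introduction

A public dataset is typically cleaned once and analysed many times, with methods that its provider does not choose. Some users run robust procedures, while others simply average. If part of the data is corrupted, the provider must decide what to delete on behalf of all of them.

Minchev et al. (2026) formalized this problem as *learner-agnostic robust data prefiltering* (LARP). Their main theorem (Theorem 4.4 there) concerns an $\epsilon$-contaminated scalar sample and Huber estimators with parameters in a set $\Delta$. It states that, with probability $1-\delta_0$, a quantile prefilter has worst-case squared error

$$
R_{agn}=\mathcal O\big(s(\eta)^2+\bar\delta^2\big),\qquad \eta=\epsilon+\sqrt{\ln(2/\delta_0)/2n},\qquad \bar\delta=\sup\Delta. \tag{1}
$$

Here $s(\eta)$ bounds the error of the sample median. The term $\bar\delta^2$ persists as $n\to\infty$ and $\epsilon\to0$, and it is infinite for the sample mean. The bound is also insensitive to the amount of filtering. The authors leave the design of optimal prefilters open.

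**Contributions.** We study LARP when at most a fraction $b$ of the sample may be deleted.

In the scalar setting of (1), we give a prefilter that satisfies (1) and also a bound in which $\bar\delta$ is replaced by the asymmetry of the target distribution (Theorem 4.4). The new bound covers all even convex losses, and for that class the asymmetry term is necessary. For symmetric targets it vanishes as $n\to\infty$ whenever $b>2\epsilon$.

For $\mathcal N(\theta,I_d)$, we prove that the minimax value of $\sqrt{R_{agn}}$ is, up to absolute constants,

$$
\sqrt{\frac{d+\ln(1/\delta_0)}{n}}+\epsilon+(2\epsilon-b)_+\min\Big\{\Lambda,\sqrt{\ln(1/\epsilon)}\Big\}+(\epsilon-b)_+\Lambda,\qquad \Lambda=\max\{\bar\delta,\sqrt d\} \tag{2}
$$

(Theorems 4.7 and 4.10). Thus the learner set becomes irrelevant at $b=2\epsilon$. The prefilter does not depend on $\Delta$, and it is efficient given one robust estimate of $\theta$. The main tool is a balancing lemma: after any $k$ vectors are removed from a symmetric sample, removing further weight $k$ restores balance in all directions.

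## 2 Related work

**Learner-agnostic prefiltering.** The framework, the smoothness assumption and the analysis of the median come from Minchev et al. (2026). We know of no improvement of (1), and of no earlier matching bounds in terms of the deletion budget.

**Robust mean estimation.** Tukey's median attains the optimal Gaussian rate $\epsilon+\sqrt{d/n}$ (Chen et al., 2018; Zhu et al., 2020). Known polynomial-time methods lose a factor $\sqrt{\ln(1/\epsilon)}$ on $\epsilon$ under strong contamination (Diakonikolas and Kane, 2023). Trimmed means are analysed by Lugosi and Mendelson (2021), Oliveira and Resende (2023) and Oliveira et al. (2025). We borrow from this line the comparison of trimmed sums with clipped sums. These works output an estimate, whereas we must output one large subset on which a continuum of fixed estimators is accurate.

**Data selection.** Acharya et al. (2025) select a subset whose mean tracks the geometric median, and we share their idea of selecting around a robust estimate. Hanneke et al. (2025) select few points for one fixed learner. Xu et al. (2026) filter samples for distribution learning in Wasserstein distance. Minimax duality is used to choose sample weights by Steinhardt et al. (2018).

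**Measures of location.** Doksum (1975) described the possible location parameters of a distribution as the interval spanned by midpoints of opposite quantiles; see also Bickel and Lehmann (1975). Identity (8) below is a finite-sample version of this fact. Our scalar prefilter optimizes that interval over subsets.

## 3 Framework

**Learning setup.** The points $X_1,\dots,X_n$ are i.i.d. from $\mathcal D_\theta$. An adversary sees them and replaces at most $k=\epsilon n\ge1$ of them, producing the multiset $S=\{x_1,\dots,x_n\}$ with empirical distribution $P_S$. A *prefilter with budget* $K=bn<n$ returns $F(S)\subseteq S$ with $|F(S)|\ge n-K$. Both $k$ and $K$ are integers. For a learner set $\mathcal L$, put

$$
R_l(F)=\|l(F(S))-\theta\|^2,\qquad R_{agn}(F)=\sup_{l\in\mathcal L}R_l(F).
$$

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

**Learner sets.** The Huber loss $H_\delta(t)$ is $t^2/2$ for $|t|\le\delta$ and $\delta|t|-\delta^2/2$ otherwise. The Huber learner $\hat\theta_\delta(T)$ minimizes $\sum_{x\in T}H_\delta(\|x-t\|)$ over $t$. On a fixed sample it equals the sample mean for all large $\delta$.

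On the line we also use the larger class $\mathcal L_{cvx}$. Each even, convex, nonconstant $\rho:\mathbb R\to\mathbb R$ gives a learner in this class, which returns the midpoint of the interval of minimizers of $\sum_{x\in T}\rho(x-t)$. We set $\bar\delta=\infty$ if $\mathcal L$ contains a non-Huber learner.

**The role of the budget.** As in Minchev et al. (2026), $\mathcal D_\theta$ is *$(s,\eta)$-strictly smooth* if $\mathbb P(X\ge\theta+s)$ and $\mathbb P(X\le\theta-s)$ are both below $1/2-\eta$. Without a budget, $\bar\delta$ is trivial to remove from (1), since the provider can release a single middle order statistic. At the other extreme, (1) holds with no filtering at all, as the proof of Theorem 4.4 shows. The real question is what a few deletions can achieve.

## 4 Theoretical analysis of learner-agnostic risk

We first treat general distributions on the line, and then Gaussians in $\mathbb R^d$.

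### 4.1 LARP for scalar mean estimation

#### 4.1.1 Hardness of learning under asymmetry

**Definition 4.1 (Asymmetry).** For a distribution $P$, let

$$
\kappa_P(\mu,r)=\inf\ \mathbb P\big(|(X+X')/2-\mu|>r\big),
$$

where the infimum is over couplings with $X\sim P$ and $X'\sim P$. Define $\operatorname{asym}(\beta)=\inf\{r\ge0:\kappa_{\mathcal D_\theta}(\theta,r)\le\beta\}$, with $\inf\emptyset=\infty$.

If $\mathcal D_\theta$ is symmetric about $\theta$, then $\operatorname{asym}(\beta)=0$ for all $\beta\ge0$. In general, taking $X'=X$ shows that $(s,t)$-strict smoothness implies $\operatorname{asym}(1-2t)\le s$.

For $\tau>0$, let $p_j$ be the $\mathcal D_\theta$-probability of the cell $[\theta+j\tau,\theta+(j+1)\tau)$, and put

$$
\omega_n(\tau)=\sum_{j\in\mathbb Z}\min\{2p_j,\sqrt{p_j/n}\},\qquad \gamma=2\eta+\omega_n(\tau).
$$

By dominated convergence, $\omega_n(\tau)\to0$ for every distribution. Hence $\gamma\to2\epsilon$ as $n\to\infty$ with $\tau$ and $\delta_0$ fixed. Our benchmark is the error of a provider who knows $\theta$:

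$$
\mathrm{OPT}=\min_{T\subseteq S,\ |T|\ge n-K}\ \sup_{l\in\mathcal L_{cvx}}|l(T)-\theta|.
$$

**Proposition 4.2.** *For any $\mathcal D_\theta$ and $\tau>0$, with probability at least $1-\delta_0/2$,*

$$
\operatorname{asym}(b+\gamma)-\tau\le\mathrm{OPT}\le\operatorname{asym}(b-\gamma)+\tau .
$$

The proof is in Appendix A.2. The left inequality is a lower bound for every prefilter against $\mathcal L_{cvx}$.

#### 4.1.2 Pairing-based prefiltering procedure

The *scan at $(\mu,r)$* repeats the following step until no points remain. Let $x\le x'$ be the smallest and largest remaining points, which coincide if only one is left.

- If $(x+x')/2>\mu+r$, discard $x'$.
- If $(x+x')/2<\mu-r$, discard $x$.
- Otherwise, move both points to the output.

**Lemma 4.3.** *The scan outputs a largest $T\subseteq S$ with $\sup_{l\in\mathcal L_{cvx}}|l(T)-\mu|\le r$, or the empty set if there is none. It discards exactly $n\kappa_{P_S}(\mu,r)$ points.*

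The proof is in Appendix A.1. Let $m$ be the median of $S$, and let $r^*$ be the least $r$ for which the scan at $(m,r)$ discards at most $K$ points. The prefilter $F^{pair}$ releases the output of that scan if $r^*\le\bar\delta$, and releases $S$ otherwise.

Binary search over the values $|(x_i+x_j)/2-m|$ finds $r^*$ in time $\mathcal O(n^2\log n)$. The procedure needs no knowledge of $\epsilon$ or $\mathcal D_\theta$.

**Theorem 4.4.** *Let $\mathcal D_\theta$ be $(s(\eta),\eta)$-strictly smooth and let $\mathcal L\subseteq\mathcal L_{cvx}$. For every budget, with probability at least $1-\delta_0$,*

$$
\sqrt{R_{agn}(F^{pair})}\le s(\eta)+\min\{\bar\delta,\ s(\eta)+\mathrm{OPT}\}.
$$

*Consequently, for every $\tau>0$, with probability at least $1-3\delta_0/2$,*

$$
\sqrt{R_{agn}(F^{pair})}\le2s(\eta)+\operatorname{asym}(b-\gamma)+\tau. \tag{3}
$$

*Proof.* Write $s=s(\eta)$, and consider the half-lines $[\theta+s,\infty)$ and $(-\infty,\theta-s]$. By Hoeffding's inequality, with probability $1-\delta_0$ the clean frequency of each exceeds its probability by at most $\eta-\epsilon$. Each then contains fewer than $n/2$ points of $S$. So the middle order statistics $m^-\le m\le m^+$ all lie within $s$ of $\theta$.

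A subset attaining OPT has all its estimates within $\mathrm{OPT}+s$ of $m$. Lemma 4.3 therefore gives $r^*\le s+\mathrm{OPT}$.

If $r^*\le\bar\delta$, the same lemma places every estimate within $r^*$ of $m$, and so within $s+r^*$ of $\theta$.

If $r^*>\bar\delta$, all learners are Huber learners and they receive $S$. At any $t>m^++\delta$, more than half of the points contribute $\delta$ to the derivative of $\sum_iH_\delta(x_i-t)$, and the others contribute at least $-\delta$. Hence $\hat\theta_\delta(S)\le m^++\delta$. Symmetrically, $\hat\theta_\delta(S)\ge m^--\delta$.

In both cases the error is at most $s+\min\{\bar\delta,r^*\}$. Proposition 4.2 now gives (3). ∎

The first bound contains (1) under the same hypothesis. It also shows that, against $\mathcal L_{cvx}$, the error is within $2s(\eta)$ of that of the best subset in hindsight. This is consistent with the Bernoulli hardness example of Minchev et al. (2026), in which $s(\eta)$ is itself of constant order.

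**Corollary 4.5.** *Let $\mathcal L=\mathcal L_{cvx}$.*

*(i) If $\mathcal D_\theta=\mathcal N(\theta,\sigma^2)$, $\eta\le0.4$ and $b\ge2\eta+Cn^{-1/4}$, then $R_{agn}(F^{pair})\le C\sigma^2\eta^2$ with probability at least $1-3\delta_0/2$.*

*(ii) Let $\mathcal D_\theta$ have a positive unimodal density symmetric about $\theta$, and define $s_*(t)$ by $\mathbb P(\theta\le X\le\theta+s_*(t))=t$. For fixed $b>4\epsilon$ and $n\to\infty$, we have $\sqrt{R_{agn}(F^{pair})}\le s_*(\epsilon)+o_{\mathbb P}(1)$. No estimator achieves a smaller constant for all translates of $\mathcal D_\theta$.*

The proof is in Appendix A.3.

### 4.2 LARP for Gaussian mean estimation in any dimension

Now let $\mathcal D_\theta=\mathcal N(\theta,I_d)$ with $d\ge1$. Define

$$
\zeta=\sqrt{\frac{d+\ln(1/\delta_0)}n},\qquad \Lambda_\delta=\max\{\delta,\sqrt d\},\qquad \lambda_\delta=\min\{\Lambda_\delta,\sqrt{\ln(1/\epsilon)}\},
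$$

$$
\chi_\delta=(2\epsilon-b)_+\lambda_\delta+(\epsilon-b)_+\Lambda_\delta .
$$

From here on, $\delta_0$ and $\epsilon+\zeta$ are assumed to be below a sufficiently small absolute constant. We write $Z_i=X_i-\theta$ and $\phi_M(t)=\max\{-M,\min\{t,M\}\}$. The *normalized score*

$$
\psi_\delta(z)=\frac{\Lambda_\delta\,z}{\max\{\delta,\|z\|\}}
$$

is the gradient of the convex function $(\Lambda_\delta/\delta)H_\delta(\|z\|)$. It is odd, and $\|\psi_\delta(z)\|\le\Lambda_\delta$.

#### 4.2.1 Hardness of learning with a small budget

In high dimension the learner set must be restricted, whatever the budget.

**Proposition 4.6.** *Let $\mathcal L$ contain the M-estimators of all even, convex, coercive losses on $\mathbb R^d$. Even without contamination, with probability at least $1-n^2e^{-d/32}$, every nonempty subset of the sample has $R_{agn}\ge d/64$.*

We therefore keep to Huber learners, for which the following lower bound holds.

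**Theorem 4.7.** *Fix $\delta>0$ and a possibly randomized prefilter $F$ with budget $bn$. There are a mean $\theta$ and an adversary such that, with probability greater than $\delta_0$,*

$$
\|\hat\theta_\delta(F(S))-\theta\|\ge c(\epsilon+\zeta+\chi_\delta).
$$

Both results are proved in Appendix A.5. The adversary moves one tail of the sample to the opposite side. The provider must then spend $k$ deletions on the planted points, and $k$ more to offset the missing tail.

#### 4.2.2 Balancing-based prefiltering procedure

The next lemma shows that $2k$ deletions also suffice. For bounded $A\subset\mathbb R^n$, let $W(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, where $g\sim\mathcal N(0,I_n)$.

**Lemma 4.8 (Balancing).** *Let $A=-A\subset\mathbb R^n$ be compact and convex, and let $\nu=\max_{a\in A}\|a\|$. For independent uniform signs $\sigma_i$, put*

$$
\Gamma=\sup_{a\in A,\ M\ge0}\ \sum_i\sigma_i\phi_M(a_i).
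$$

*(i) For every $B\subseteq[n]$ there is $w\in[0,1]^n$ that vanishes on $B$ and satisfies*

$$
\sum_iw_i\ge n-2|B|,\qquad \sup_{a\in A}\Big|\sum_iw_i\sigma_ia_i\Big|\le\Gamma .
$$

*(ii) With probability at least $1-e^{-u}$, we have $\Gamma\le C(W(A)+\nu\sqrt u)$.*

*Proof.* (i) The admissible $w$ form a polytope, and $A=-A$. By the minimax theorem, it suffices to find, for each fixed $a\in A$, an admissible $w$ with $\sum_iw_iy_i\le\Gamma$, where $y_i=\sigma_ia_i$.

Let $D$ index the $|B|$ largest positive $y_i$ outside $B$, or all positive $y_i$ outside $B$ if there are fewer. Let $w$ be the indicator of the complement of $B\cup D$. Let $M$ be the maximum of $0$ and the retained $y_i$.

Every retained term satisfies $y_i\le\phi_M(y_i)$. If $M>0$, then $|D|=|B|$ and $y_i\ge M$ on $D$. So in all cases

$$
\sum_{i\in D}\phi_M(y_i)=|B|M\ge-\sum_{i\in B}\phi_M(y_i).
$$

Therefore $\sum_iw_iy_i\le\sum_i\phi_M(y_i)\le\Gamma$.

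(ii) The usual contraction principle handles one value of $M$, but we need all values at once. We use the majorizing measure theorem (Talagrand, 2014, Chapter 2). It states that, for bounded $V\subset\mathbb R^n$, the width $W(V)$ is within constant factors of

$$
\inf_{(V_j)}\ \sup_{x\in V}\ \sum_{j\ge0}2^{j/2}\operatorname{dist}(x,V_j),
$$

where the sets $V_j\subset\mathbb R^n$ satisfy $|V_0|=1$ and $|V_j|\le N_j:=2^{2^j}$.

Apply $\phi_M$ coordinatewise, and let $V=\{\phi_M(a):a\in A,\ M\ge0\}$. Take a near-optimal sequence $(A_j)$ for $A$. By projecting onto $A$, we may assume $A_j\subseteq A$. For $M\le M'$, a coordinatewise comparison gives

$$
\|\phi_{M'}(a)-\phi_M(a)\|^2\le\|\phi_{M'}(a)\|^2-\|\phi_M(a)\|^2 .
$$

So the curve $M\mapsto\phi_M(a)$ has a $\nu/\sqrt{N_j}$-net of size $N_j$, obtained by spacing the squared norms evenly.

Let $V_0=\{0\}$, and let $V_{j+1}$ be the union of these nets over $a\in A_j$. Then $|V_{j+1}|\le N_j^2=N_{j+1}$. Since $\phi_M$ is 1-Lipschitz,

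$$
\operatorname{dist}(\phi_M(a),V_{j+1})\le\operatorname{dist}(a,A_j)+\nu/\sqrt{N_j}.
$$

Summing over $j$ gives $W(V)\le C(W(A)+\nu)$. Also $\nu\le\sqrt{\pi/2}\,W(A)$, because $A=-A$, and $\mathbb E\Gamma\le\sqrt{\pi/2}\,W(V)$ by Jensen's inequality.

Finally, $\Gamma$ is a convex $\nu$-Lipschitz function of the signs. Hence $\mathbb P(\Gamma>\mathbb E\Gamma+t)\le e^{-t^2/8\nu^2}$ (Boucheron et al., 2013, Theorem 6.10). ∎

We also need a maximal inequality. For fixed $z_i\in\mathbb R^d$ and independent centered real variables $\xi_i$,

$$
\mathbb E\sup_{\delta>0}\Big\|\sum_i\xi_i\psi_\delta(z_i)\Big\|^2\le4\sum_i\mathbb E[\xi_i^2]\,(\|z_i\|^2+d). \tag{4}
$$

Indeed, for $\delta\ge\sqrt d$ the sum is a convex combination of the partial sums of $\xi_iz_i$, taken in increasing order of $\|z_i\|$ and including the empty sum. For $\delta\le\sqrt d$ the same holds for $\xi_i\sqrt d\,z_i/\|z_i\|$ in decreasing order, with zero vectors omitted. Doob's $L^2$ inequality, applied to these two martingales, gives (4).

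The next lemma, proved in Appendix A.4, collects what we use about the clean sample.

**Lemma 4.9.** *With probability at least $1-\delta_0$, the following statements hold together.*

*(a) We have $\sum_i\|Z_i\|^2\le2nd$. For all $\delta$, $M$ and unit vectors $v$, we have $|\sum_i\phi_M(\langle v,\psi_\delta(Z_i)\rangle)|\le Cn\zeta$.*

*(b) For each $B\subset[n]$ of size $k$ there is $w^B\in[0,1]^n$, vanishing on $B$, with $\sum_iw_i^B\ge n-2k$, such that for all $\delta$,*

$$
\Big\|\sum_iw^B_i\psi_\delta(Z_i)\Big\|\le Cn\zeta,\qquad \Big\|\sum_{i\notin B}\psi_\delta(Z_i)\Big\|\le Cn(\zeta+\epsilon\lambda_\delta).
$$

*(c) For all $\delta$ and $h$, we have $\sum_i\|\psi_\delta(Z_i-h)-\psi_\delta(Z_i)\|\le Cn(\|h\|+\zeta)$.*

*(d) For all $\delta$, if $|G|\ge n-3k$, $\|g\|\le0.01$ and $C(\epsilon+\zeta)\le\|h\|\le\Lambda_\delta/4$, then*

$$
\sum_{i\in G}\langle\psi_\delta(Z_i-g)-\psi_\delta(Z_i-g-h),\,h\rangle\ge cn\|h\|^2 .
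$$

*(e) Every Tukey median of $S$ lies within $C(\epsilon+\zeta)$ of $\theta$.*

**The procedure.** The prefilter $F^{bal}$ takes $\epsilon$, a pilot estimate $\tilde\theta$, and a radius $r_0\ge\epsilon+\zeta$. Put $z_i=x_i-\tilde\theta$. Let $K'$ be the point of $[k,2k]$ nearest to $K$, and let $\alpha=2-K'/k$. Let $C_1$ be a large absolute constant.

1. Find $w\in[0,1]^n$ satisfying the constraints below. If there is none, release $S$.
$$
\sum_iw_i\ge n-K',\qquad \sum_iw_i\|z_i\|^2\le C_1nd,\qquad \Big\|\sum_iw_i\psi_\delta(z_i)\Big\|\le C_1n(r_0+\alpha\epsilon\lambda_\delta)\quad\forall\delta>0. \tag{5}
$$
2. Put each $i$ in $T$ independently with probability $w_i$. Repeat until $|T|\ge n-K'$ and
$$
\sup_{\delta}\Big\|\sum_i(\mathbf 1_{i\in T}-w_i)\psi_\delta(z_i)\Big\|^2\le16(C_1+1)nd .
$$
3. If $|T|<n-K$, add arbitrary points until $|T|=n-K$. Release $T$.

Only $n+2$ values of $\delta$ need checking, namely the nonzero $\|z_i\|$, $\sqrt d$ and $\sqrt{\ln(1/\epsilon)}$. Between consecutive values, the scores and $\lambda_\delta$ are affine in $1/\delta$ below $\sqrt d$ and affine in $\delta$ above it. Beyond the extreme values they are constant. Thus (5) is a second-order cone program of polynomial size.

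**Theorem 4.10.** *There is an absolute constant $c_1>0$ with the following property. Let $\epsilon+\zeta\le r_0\le c_1$. With probability at least $1-\delta_0$, whenever $\|\tilde\theta-\theta\|\le r_0$,*

$$
\|\hat\theta_\delta(F^{bal}(S))-\theta\|\le C(r_0+\chi_\delta)\qquad\text{for all }\delta>0. \tag{6}
$$

*Step 2 takes at most four rounds in expectation. With Tukey's median as the pilot, (6) holds with $r_0=C(\epsilon+\zeta)$, which matches Theorem 4.7.*

*Proof.* Work on the event of Lemma 4.9. Let $g=\tilde\theta-\theta$, and let $B$ be a set of $k$ indices containing all corrupted ones. Then $z_i=Z_i-g$ for $i\notin B$.

*Feasibility.* Take $w=\alpha\mathbf 1_{[n]\setminus B}+(1-\alpha)w^B$. This vector vanishes on $B$, and its sum is at least $n-(2-\alpha)k=n-K'$. The second constraint in (5) follows from (a). The third follows from (b), together with (c) at $h=g$.

*Rounding.* Let $w$ be any solution of (5). A sum of independent Bernoulli variables with integer mean has that mean as a median (Jogdeo and Samuels, 1968). Lowering the $w_i$ until they sum to $n-K'$ shows that $\mathbb P(|T|\ge n-K')\ge1/2$.

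Since $\mathbb E(\mathbf 1_{i\in T}-w_i)^2\le w_i$, inequality (4) and Markov's inequality show that the other test fails with probability at most $1/4$. So each round succeeds with probability at least $1/4$.

Step 3 adds at most $(k-K)_+$ points, each with a score of norm at most $\Lambda_\delta$. Moreover, $\alpha\epsilon\le(2\epsilon-b)_+$ and $\sqrt{nd}\le nr_0$. The released set therefore has $|T|\ge n-2k$ and

$$
\Big\|\sum_{i\in T}\psi_\delta(z_i)\Big\|\le C_2\,n(r_0+\chi_\delta)\qquad\text{for all }\delta, \tag{7}
$$

with $C_2$ an absolute constant.

*From scores to estimates.* Fix $\delta$, and let $Q(h)=(\Lambda_\delta/\delta)\sum_{i\in T}H_\delta(\|z_i-h\|)$. Its minimizers are the possible values of $\hat\theta_\delta(T)-\tilde\theta$.

Let $t=C_3(r_0+\chi_\delta)$ for a large constant $C_3$. We have $\chi_\delta\le3\epsilon\Lambda_\delta$ and $\Lambda_\delta\ge1$, so $t\le\Lambda_\delta/4$ once $c_1$ is small enough. For $\|h\|=t$,

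$$
\langle\nabla Q(h),h\rangle=\sum_{i\in T}\langle\psi_\delta(z_i)-\psi_\delta(z_i-h),h\rangle-\Big\langle\sum_{i\in T}\psi_\delta(z_i),h\Big\rangle .
$$

By convexity, every term of the first sum is nonnegative, including the corrupted ones. Applying (d) to $G=T\setminus B$ and using (7), we get

$$
\langle\nabla Q(h),h\rangle\ge cnt^2-C_2n(r_0+\chi_\delta)t>0 .
$$

Since $Q$ is convex, all its minimizers have norm less than $t$. This proves (6). The claim about Tukey's median follows from (e). ∎

For $d=1$ the pilot is the ordinary median, so the whole procedure runs in expected polynomial time. For general $d$ and $b\ge2\epsilon$, the theorem transfers the accuracy of any robust estimator to all Huber learners, at polynomial extra cost.

## 5 Price of learner-agnostic prefiltering

Minchev et al. (2026) measure the cost of sharing a prefilter by comparison with prefilters tuned to each learner. Our bounds determine a minimax version of this price. Let $\mathfrak m_\delta(b)$ be the infimal bound on the risk of $\hat\theta_\delta$ that some prefilter with budget $bn$ guarantees with probability $1-\delta_0$, for all $\theta$ and all adversaries. Theorems 4.7 and 4.10 immediately give the following.

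**Corollary 5.1.** *In the setting of Section 4.2, $\mathfrak m_\delta(b)$ is of order $(\epsilon+\zeta+\chi_\delta)^2$. With probability at least $1-\delta_0$, the single prefilter $F^{bal}$ with Tukey's pilot gives every $\hat\theta_\delta$ a risk of at most $C\,\mathfrak m_\delta(b)$. For every $\Delta$, the minimax value of $\sqrt{R_{agn}}$ is of the order (2).*

So sharing costs only a constant factor, at every budget. For unbounded $\Delta$ there are three regimes.

| Budget | Minimax $\sqrt{R_{agn}}$, up to constants |
|---|---|
| $b<\epsilon$ | $\infty$ |
| $\epsilon\le b<2\epsilon$ | $\zeta+\epsilon+(2\epsilon-b)\sqrt{\ln(1/\epsilon)}$ |
| $b\ge2\epsilon$ | $\zeta+\epsilon$ |

**Comparison with quantile prefiltering.** A sharper analysis of the quantile prefilter cannot give this result. Take $d=1$, trim $bn/2$ points from each end, and let the adversary move the $k$ smallest points far to the right.

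If $b<2\epsilon$, some planted points survive and the error of the sample mean is unbounded. If $2\epsilon\le b\le1/2$, its error converges as $n\to\infty$ to

$$
\frac1{1-b}\int_{b/2+\epsilon}^{1-b/2+\epsilon}\Phi^{-1}(t)\,dt\ \ge\ 2\epsilon\,\Phi^{-1}(1-b),
$$

where $\Phi$ is the standard normal distribution function. To reach error $\mathcal O(\epsilon)$, trimming must therefore discard a constant fraction of the data. Balancing discards a fraction $2\epsilon$.

## 6 Conclusion

The dependence on the learner set in (1) can be removed by a small number of deletions. For general scalar distributions, the remaining obstacle is asymmetry. For Gaussians, the threshold is $2\epsilon n$ deletions in every dimension.

Our multivariate result assumes a known covariance and a known, small $\epsilon$. At the optimal rate, its pilot is not known to be efficiently computable in high dimension. Lemma 4.8 uses only sign symmetry, so regression with symmetric noise is a natural next case.

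## A Proofs of theoretical results

Appendices A.1–A.3 concern the scalar results. Appendices A.4 and A.5 concern the Gaussian results.

### A.1 Proof of Lemma 4.3

Let $T=\{t_1\le\dots\le t_N\}$. For $j\le(N+1)/2$, put $\mu_j=(t_j+t_{N+1-j})/2$ and $h_j=(t_{N+1-j}-t_j)/2$. We first show that

$$
\sup_{l\in\mathcal L_{cvx}}|l(T)-\mu|=\max_j|\mu_j-\mu|. \tag{8}
$$

The $j$-th pair contributes $\rho(t-\mu_j-h_j)+\rho(t-\mu_j+h_j)$ to the objective $Q(t)$, with weight $1/2$ for a central singleton. This contribution is nondecreasing in $|t-\mu_j|$. With $\mu^+=\max_j\mu_j$, it follows that $Q(\mu^+-x)\le Q(\mu^++x)$ for all $x\ge0$. So the midpoint of the minimizers is at most $\mu^+$. Symmetrically, it is at least $\min_j\mu_j$.

Conversely, take $\rho(x)=(|x|-h_j)_+$. For $t>\mu_j$, at least $j$ points lie below $t-h_j$, and at most $j-1$ points lie at or above $t+h_j$. So $Q$ is strictly increasing to the right of $\mu_j$, and likewise strictly decreasing to its left. This learner returns $\mu_j$, which proves (8).

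Now form a bipartite graph on two copies of $[n]$, joining $p$ and $q$ when $|(x_p+x_q)/2-\mu|\le r$. Let $N^*$ be the size of a maximum matching. By Birkhoff's theorem, $N^*=n(1-\kappa_{P_S}(\mu,r))$.

By (8), any $T$ with all estimates within $r$ of $\mu$ gives a matching of size $|T|$. The scan's output is such a set, because its pairs are nested. It remains to show that the scan keeps $N^*$ points.

We use induction on the number of remaining points. A discarded point has no neighbour among them, so its removal does not change the maximum matching size. Suppose instead that the extreme points $x_i\le x_j$ are joined, and take a maximum matching.

If the matching has distinct edges $(i,q)$ and $(p,j)$, then $x_i+x_q\le x_p+x_q\le x_p+x_j$. So $(p,q)$ is an edge, and we may replace these two edges by $(i,j)$ and $(p,q)$. If only one edge meets left $i$ or right $j$, we replace it by $(i,j)$.

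When $i\ne j$, the same exchange inserts $(j,i)$ without disturbing $(i,j)$. Hence some maximum matching agrees with the scan's step, which completes the induction. ∎

### A.2 Proof of Proposition 4.2

Let $\hat p_j$ be the clean cell frequencies, and let $V=\frac12\sum_j|\hat p_j-p_j|$. Then $\mathbb EV\le\omega_n(\tau)/2$. Changing one sample changes $V$ by at most $1/n$. By McDiarmid's inequality, $V+\epsilon\le\gamma/2$ with probability at least $1-\delta_0/2$.

On this event, $X\sim\mathcal D_\theta$ and $Y\sim P_S$ can be coupled to lie in the same cell except with probability $\gamma/2$. Given any self-coupling $(X,X')$, attach such variables $Y$ and $Y'$ to its two coordinates. The two midpoints then differ by at most $\tau$, except with probability $\gamma$. Hence, for all $\mu$ and $r$,

$$
\kappa_{P_S}(\mu,r+\tau)\le\kappa_{\mathcal D_\theta}(\mu,r)+\gamma. \tag{9}
$$

The same holds with the two distributions exchanged. By Lemma 4.3, $\mathrm{OPT}=\min\{r:\kappa_{P_S}(\theta,r)\le b\}$. The two forms of (9) give the two bounds. ∎

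### A.3 Proof of Corollary 4.5

(i) Take $\tau=\sigma/\sqrt n$. Comparison with an integral gives $\sum_j\sqrt{p_j}\le Cn^{1/4}$, so $\omega_n(\tau)\le Cn^{-1/4}$ and $b\ge\gamma$. We may take $s(\eta)=C\sigma\eta$, and $\tau\le C\sigma\eta$. The claim follows from (3).

(ii) Every $s>s_*(\eta)$ satisfies strict smoothness. As in Theorem 4.4, it follows that $|m-\theta|\le s_*(\eta)$ with probability at least $1-\delta_0$.

The quantity $\kappa_{\mathcal D_\theta}(m,0)$ is the total variation distance between $\mathcal D_\theta$ and its reflection about $m$. By symmetry and unimodality, this distance is the $\mathcal D_\theta$-mass within $|m-\theta|$ of $\theta$, which is at most $2\eta$.

For fixed $\tau$ and $\delta_0$, and large $n$, we have $b\ge2\eta+\gamma$. Then (9) gives $r^*\le\tau$, so the error is at most $s_*(\eta)+\tau$. Since $\tau$ and $\delta_0$ are arbitrary, the upper bound follows.

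The lower bound is the classical two-point argument (Huber, 1964). For $t<s_*(\epsilon)$, the translates of $\mathcal D_\theta$ by $\pm t$ are each at total variation distance less than $\epsilon$ from their average. With probability tending to one, the adversary can turn a sample from either into an i.i.d. sample from that average. Any estimator then errs by at least $t$, under one of the two translates, with probability at least $1/2-o(1)$. ∎

### A.4 Proof of Lemma 4.9

Let $U_i=\sqrt d\,Z_i/\|Z_i\|$. For unit vectors $v$, the definition of $\psi_\delta$ gives

$$
\langle v,\psi_\delta(Z_i)\rangle^2\le\langle v,Z_i\rangle^2+\langle v,U_i\rangle^2. \tag{10}
$$

The triangle inequality gives

$$
\|\psi_\delta(z-h)-\psi_\delta(z)\|\le2\Lambda_\delta\min\Big\{1,\frac{\|h\|}{\max\{\delta,\|z\|\}}\Big\}. \tag{11}
$$

We also use the chi-square Chernoff bound $\mathbb P(\|Z_i\|\le x\sqrt d)\le(\sqrt e\,x)^d$.

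Both $Z_i$ and $U_i$ are centered and isotropic, with bounded sub-Gaussian norm. For $N$ independent vectors $V_i$ of this kind, $\|\sum_iV_iV_i^\top\|^{1/2}\le\sqrt N+C(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1).

Each of the following events has probability at least $1-\delta_0/5$.

- **(E1)** The matrices $\sum_iZ_iZ_i^\top$ and $\sum_iU_iU_i^\top$ have norm at most $1.1n$.
- **(E2)** Restricted to any $k$ indices, both sums have norm at most $C(k\ln(1/\epsilon)+n\zeta^2)$. This uses a union bound over at most $(e/\epsilon)^k$ index sets.
- **(E3)** The clean frequency of every halfspace, and of every interval of values of $\|Z_i\|$, is within $C\zeta$ of its probability. This follows from the VC and DKW inequalities.
- **(E4)** If $d\ge2$, the variables $Y_i=\sqrt d\min\{1,\zeta/\|Z_i\|\}$ satisfy $\sum_iY_i\le Cn\zeta$.

To verify (E4), note that $\mathbb P(Y_i>y)\le\min\{1,(\sqrt e\,\zeta/y)^d\}$. Splitting the integral at $y=1$ gives

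$$
\mathbb Ee^{Y_i}-1=\int_0^{\sqrt d}e^y\,\mathbb P(Y_i>y)\,dy\le e\int_0^1\min\{1,e\zeta^2/y^2\}\,dy+(e^{3/2}\zeta)^d\le C\zeta .
$$

Chernoff's bound and $\ln(5/\delta_0)\le Cn\zeta$ now yield (E4).

*Parts (a) and (b).* The first claim of (a) follows from (E1) by taking the trace. Write $Z_i=\sigma_iZ_i'$, where the $Z_i'$ are standard Gaussian and the $\sigma_i$ are independent uniform signs. Condition on the $Z_i'$, and suppose that (E1), which does not depend on the signs, holds.

Let $A$ be the closed convex hull of the vectors $(\langle v,\psi_\delta(Z_i')\rangle)_{i\le n}$, over all $\delta$ and unit $v$. Then $W(A)\le C\sqrt{nd}$ by (4), and $\nu^2\le2.2n$ by (10). Lemma 4.8 gives $\Gamma\le Cn\zeta$ with conditional probability at least $1-\delta_0/5$. Since $\psi_\delta$ and $\phi_M$ are odd, this proves (a) and supplies $w^B$.

Letting $M\to\infty$ in (a) gives $\|\sum_i\psi_\delta(Z_i)\|\le Cn\zeta$. The sum over $B$ has norm at most $k\Lambda_\delta$. By Cauchy–Schwarz, (10) and (E2), its norm is also at most $C(k\sqrt{\ln(1/\epsilon)}+n\zeta)$. Subtracting proves the rest of (b).

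*Part (c).* If $\delta\ge\sqrt d$, then $\psi_\delta$ is the projection onto a ball and is 1-Lipschitz. If $\delta<\sqrt d$ and $d\ge2$, then (11) bounds the $i$-th term by $2(1+\|h\|/\zeta)Y_i$, and (E4) applies.

For $d=1$ and $h>0$, we have

$$
\psi_\delta(z)-\psi_\delta(z-h)=\frac{\Lambda_\delta}{\delta}\int_{-\delta}^{\delta}\mathbf 1\{t<z<t+h\}\,dt, \tag{12}
$$

and there is an analogous formula for $h<0$. When $\delta<1$, event (E3) therefore bounds the sum by $2n(|h|+C\zeta)$.

*Part (d).* Every term is nonnegative, so we may drop any of them. There are three cases.

*Case 1: $\delta\ge10\sqrt d$.* By Markov's inequality and (E3), at least $n/2$ indices of $G$ have $\|Z_i\|\le5\sqrt d$. For these, both arguments of $\psi_\delta$ lie in the ball of radius $\delta$, where $\psi_\delta$ is the identity. Each such term equals $\|h\|^2$.

*Case 2: $\delta<10\sqrt d$ and $d=1$.* Apply (12) with $z=Z_i-g$. Every interval that arises has length $|h|$ and lies in $[-13,13]$. By (E3), it contains at least $n(c|h|-C\zeta-3\epsilon)\ge cn|h|/2$ points indexed by $G$. Integrating over $t$ gives the claim.

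*Case 3: $\delta<10\sqrt d$ and $d\ge2$.* Let $v=h/\|h\|$, and write $z_\perp$ for the component of $z$ orthogonal to $v$. The probability that $\|Z_i\|\notin[\sqrt d/10,\,5\sqrt d]$ is at most $e/100+1/25<0.07$. By (E3), at most $0.1n$ indices have this property. By (E1), at most $1.1n/1.6<0.7n$ indices have $\langle U_i,v\rangle^2>0.8d$.

At least $0.1n$ indices of $G$ avoid both exceptions. For each of them, every point $z=Z_i-g-th$ with $t\in[0,1]$ satisfies $\|z_\perp\|\ge0.03\sqrt d$ and $\|z\|\le8\sqrt d$. The derivative of $\langle v,\psi_\delta\rangle$ in direction $v$ at $z$ equals $\Lambda_\delta/\delta\ge1$ if $\|z\|<\delta$. It equals $\Lambda_\delta\|z_\perp\|^2/\|z\|^3\ge c$ if $\|z\|>\delta$. Integrating along the segment shows that the term is at least $c\|h\|^2$.

*Part (e).* This is the standard depth argument. By (E3), halfspace frequencies in $S$ are within $\epsilon'=\epsilon+C\zeta$ of their probabilities. So $\theta$ has depth at least $1/2-\epsilon'$, while a point at distance $t$ from $\theta$ has depth at most $\Phi(-t)+\epsilon'$. A deepest point therefore has $t\le C\epsilon'$. ∎

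### A.5 Proofs of Proposition 4.6 and Theorem 4.7

**Proposition 4.6.** By Gaussian tail bounds and a union bound, with the stated probability,

$$
\|Z_i\|\ge\sqrt d/2\qquad\text{and}\qquad \langle Z_j,Z_i/\|Z_i\|\rangle\ge-\sqrt d/4\qquad\text{for all }i\ne j .
$$

Given a nonempty $T$, pick $i\in T$ and put $v=Z_i/\|Z_i\|$. The midrange of $\{\langle v,Z_j\rangle:j\in T\}$ is at least $\sqrt d/8$. Let $h$ be half the range of this set, and take $\rho(z)=(|\langle v,z\rangle|-h)_++\|z_\perp\|^2$. As in Appendix A.1, the $v$-coordinate of this learner's error equals that midrange. ∎

**Theorem 4.7.** For every estimator, some mean and adversary force an error of at least $c(\epsilon+\zeta)$ with probability greater than $\delta_0$. This is classical (see Chen et al., 2018) and combines three bounds.

- The term $\sqrt{d/n}$ is the minimax error without contamination.
- The term $\sqrt{\ln(1/\delta_0)/n}$ comes from testing two means at that distance. By the Bretagnolle–Huber inequality, one of the two error probabilities is at least $\sqrt{\delta_0}/4>\delta_0$.
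- The term $\epsilon$ comes from two means at distance $\epsilon/10$. Their samples can be coupled to differ in at most $k$ places with probability at least $0.9$.

It therefore suffices, for $K<2k$, to force an error of at least $c\chi_\delta-C\zeta$ with probability at least $1/2$.

Take $\theta=0$, and write $\Lambda=\Lambda_\delta$ and $\lambda=\lambda_\delta\ge1$. Let $Y_i$ now denote the first coordinate of $\psi_\delta(Z_i)$. The adversary takes the set $B$ of the $k$ indices with the smallest $Y_i$, and replaces these points by $(\Lambda,0,\dots,0)$. Let $-M$ be the $k$-th smallest $Y_i$, so that $M\le\Lambda$.

We first show that $M\ge\lambda/4$ with probability at least $0.9$. Suppose the first coordinate of $Z_i$ lies in $[-\lambda,-\lambda/2]$ and the other coordinates have squared norm at most $2d$. Then $\|Z_i\|\le2\Lambda$, so $Y_i\le-\lambda/4$. This event has probability at least

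$$
\frac12\cdot\frac\lambda2\cdot\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}}\ge\frac{\sqrt\epsilon}{11}.
$$

For small $\epsilon$, the expected number of such indices is at least $k/(11\sqrt\epsilon)\ge\max\{2k,100\}$. Chebyshev's inequality gives the claim. From now on, assume this event and that of Lemma 4.9.

Let $y_i$ be the first coordinate of $\psi_\delta(x_i)$. Then $y_i=\Lambda$ on $B$, and $y_i=Y_i\ge-M$ off $B$. Since $\phi_M(Y_i)=-M$ on $B$, Lemma 4.9(a) gives

$$
\sum_{i=1}^n\min\{y_i,M\}=2kM+\sum_{i=1}^n\phi_M(Y_i)\ge2kM-Cn\zeta .
$$

Let $T$ be any subset with at most $K$ deletions. Each deletion lowers the left side by at most $M$, and at least $(k-K)_+$ planted points survive. Using $(k-K)_+\le(2k-K)/2$, we obtain

$$
\sum_{i\in T}y_i\ge(2k-K)M+(k-K)_+(\Lambda-M)-Cn\zeta\ge\frac{n\chi_\delta}8-Cn\zeta .
$$

On the other hand, $h=\hat\theta_\delta(T)$ satisfies $\sum_{i\in T}\psi_\delta(x_i-h)=0$. Apply Lemma 4.9(c) to the clean points and (11) to the planted ones. This gives

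$$
\sum_{i\in T}y_i\le Cn(\|h\|+\zeta)+2k\|h\| .
$$

Combining the last two displays yields $\|h\|\ge c\chi_\delta-C\zeta$, as required. ∎
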